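# Optimal radial weights and the exact excess risk in robust estimation of Gaussian mean

Claude

*Autonomous unpublished manuscript*

Group hard thresholding estimates a $p$-dimensional Gaussian mean from $n$ observations, a fraction $\varepsilon$ of which are shifted, by giving each observation weight zero or one according to its distance from a pilot estimate. Its excess risk vanishes when $\varepsilon$ is somewhat smaller than $p^{-1/4}$ (Minasyan, 2022). We ask what the best weight is. An explicit oscillating weight reaches a risk of order $\varepsilon(p+L)^{1/4}L^{-3/4}$, where $L=\log(n\varepsilon^2/\sqrt p)$, and no rule that transforms the observations one at a time can be guaranteed to bring a pilot below this order. For fixed $\varepsilon$, this floor vanishes exactly when $p=o(\log^3n)$. The same weight yields the minimax excess risk over all estimators, including its constant: for fixed $\varepsilon\in(0,1/2)$ and $p=o(n/\log^2n)$, it is equivalent to $\arcsin\big(\varepsilon/(1-\varepsilon)\big)/\sqrt{\log n}$.

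**Keywords:** Robust estimation, Excess risk, Mean-shift contamination, Exact minimax constant.

**AMS subject classification:** 62F35, 62C20.

## 1 Introduction

Under Huber's contamination, the minimax error of estimating a Gaussian mean is of order $\sqrt{p/n}+\varepsilon$ (Chen et al., 2018). More can be achieved when the outliers are themselves Gaussian with shifted means. For $p=1$ and fixed $\varepsilon$, Kotekal and Gao (2025) proved that the minimax error is then of order $(\log n)^{-1/2}$. Diakonikolas et al. (2025) reached accuracy $\delta$ in polynomial time with $\widetilde O(p/\delta^{2+o(1)}+2^{O(1/\delta^2)})$ observations, and Diakonikolas et al. (2026) treated other noise distributions. To our knowledge, the constant in the rate has not been determined, even for $p=1$.

The simplest procedures for this model look only at the distance of each observation from a centre. Collier and Dalalyan (2019) found that group thresholding incurs a bias of about $\varepsilon p^{1/4}$. In a related problem of functional estimation, they showed that no choice of hard threshold avoids it. Minasyan (2022) introduced the excess risk and proved that it vanishes for group hard thresholding if $\varepsilon p^{1/4}\log^{1/2}(1/\varepsilon)\to0$ and $p=O(n)$.

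In this paper, we optimize the thresholding function itself. To state the problem, let
$$Y_i=\mu+\theta_i+\xi_i,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(0,I_p),\qquad i=1,\dots,n,\tag{1}$$
where the deterministic matrix $\Theta=[\theta_1\dots\theta_n]$ has at most $\varepsilon n$ nonzero columns and $\varepsilon\in(0,1/2)$ is known. Suprema over $\Theta$ refer to this class. The risk and the minimax excess risk are
$$R[\widehat\mu,\mu;\Theta]=\big(\mathbb E\|\widehat\mu-\mu\|^2\big)^{1/2},\qquad \mathcal E(n,p,\varepsilon)=\inf_{\widehat\mu}\sup_{\mu,\Theta}R[\widehat\mu,\mu;\Theta]-\sqrt{p/n}.$$
We allow randomized estimators, since averaging out the randomness does not increase the risk. Group hard thresholding is the update
$$m\longmapsto m+\frac1n\sum_{i=1}^n\psi(Y_i-m)\tag{2}$$
with $\psi(x)=x\,\mathbb 1(\|x\|\le\lambda)$, applied to the coordinatewise median $\widehat\mu_{\rm Med}$. Put
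$$a_\varepsilon=\arcsin\frac{\varepsilon}{1-\varepsilon},\qquad L=\log\frac{n\varepsilon^2}{\sqrt p},\qquad r^*=\frac{\varepsilon\,(p+L)^{1/4}}{L^{3/4}}.$$
The quantity $L$ is positive exactly when $\varepsilon p^{1/4}$ exceeds $\sqrt{p/n}$.

Section 2 constructs radial updates that reach a risk of order $r^*$ when $e^L\ge\log^5(3p)$ and $L\geq 1$. Section 3 shows that this order is a floor for every $\psi$, radial or not. Section 4 proves that $\mathcal E(n,p,\varepsilon)\sim a_\varepsilon/\sqrt{\log n}$ for fixed $\varepsilon$ and $p=o(n/\log^2n)$.

Throughout, $\xi$ and $\xi'$ are independent standard Gaussian vectors, $\Phi$ is the standard normal distribution function, and the constants $c,C>0$ may change from line to line.

## 2 Radial Sine Weights

In model (1), the bias of (2) depends on $\psi$ only through $\Psi(u)=\mathbb E\psi(u+\xi)$. We therefore choose $\Psi$ first and recover $\psi$ by deconvolution. For a frequency $\omega>0$, let
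$$\Psi_\omega(z)=z\,\frac{\sin(\omega\sqrt{z^\top z})}{\sqrt{z^\top z}}\quad(z\in\mathbb C^p),\qquad \psi_\omega(x)=\mathbb E\,\Psi_\omega(x+i\xi)\quad(x\in\mathbb R^p).$$
The function $\Psi_\omega$ is entire, and $\|\Psi_\omega\|\le1$ on $\mathbb R^p$. In terms of the Laguerre polynomials $\mathcal L_k^{(p/2)}$,
$$\psi_\omega(x)=x\sum_{k\ge0}\frac{\omega^{2k+1}}{(2k+1)!!}\,\mathcal L_k^{(p/2)}\big(\|x\|^2/2\big),$$
so $\psi_\omega$ multiplies $x$ by a real weight depending only on $\|x\|$. For $p=1$ it equals $e^{\omega^2/2}\sin(\omega x)$. In that case the idea is the use of the empirical characteristic function, as in Cai and Jin (2010) and Kotekal and Gao (2025).

The cost of deconvolution in dimension $p$ is governed by
$$\Lambda_p(\omega)=\min_{0<\tau<1}\Big\{\frac{\omega^2}{\tau}-\frac p2\log(1-\tau^2)\Big\}.$$
This function increases in $\omega$ and satisfies $\Lambda_p(s\omega)\le s^2\Lambda_p(\omega)$ for $s\ge1$. Moreover,
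$$\omega^2\le\Lambda_p(\omega)\le2\omega^2+2(p\omega^4)^{1/3},\qquad \Lambda_p(\omega)\sim\omega^2\ \text{ if }\ \omega^2/p\to\infty.\tag{3}$$
For the upper bound take $\tau=\frac12\wedge(\omega^2/p)^{1/3}$, and for the equivalence take $\tau$ fixed and close to one.

The estimator applies (2) with increasing frequencies. Fix $\omega>0$ and $\eta\in(0,1]$, and set
$$\alpha=(1+\eta)a_\varepsilon\wedge\frac\pi2,\qquad \Delta=(1-\varepsilon)\sin\alpha-\varepsilon,\qquad \kappa=1-\frac{\Delta}{2\alpha},$$
$$\bar\varepsilon=\varepsilon+\Delta/8,\qquad \bar r=2\sqrt p\,\Phi^{-1}(1/2+\bar\varepsilon).$$
Let $T\ge0$ be the smallest integer with $\kappa^{-T}\alpha/\omega\ge\bar r$, and put $\omega_t=\kappa^{T-t}\omega$ and $r_t=\alpha/\omega_t$. Draw disjoint batches $B_0,\dots,B_T$ of size $N=\lfloor n/(T+1)\rfloor$ uniformly at random. Let $m_0$ be the coordinatewise median of batch $B_T$. Writing $\Pi_{m,r}$ for the projection onto the ball with centre $m$ and radius $r$, define
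$$m_{t+1}=\Pi_{m_t,r_t}\Big(m_t+\frac1{N\omega_t}\sum_{i\in B_t}\psi_{\omega_t}(Y_i-m_t)\Big),\qquad \widehat\mu_\omega=\Pi_{\widehat\mu_{\rm Med},\bar r}(m_T).$$
If $T=0$ or $N=0$, take $\widehat\mu_\omega=\widehat\mu_{\rm Med}$. The computation needs $O(np)$ operations and at most $n$ evaluations of a scalar weight.

**Theorem 1.** *Let $\varepsilon\le\varepsilon_*<1/2$. There is a constant $C=C(\eta,\varepsilon_*)$ such that, for all $n,p,\omega,\mu,\Theta$,*
$$\mathbb E\Big[\|\widehat\mu_\omega-\mu\|^2\,\mathbb 1\Big(\|\widehat\mu_\omega-\mu\|>\frac{(1+\eta)a_\varepsilon}{\omega}\Big)\Big]\le C\,\frac pn\,\log^2(3p)\,e^{(1+\eta)\Lambda_p(\omega)}.\tag{4}$$
*In particular, if $L\ge1$ and $e^L\ge\log^5(3p)$, then the choice $\eta=1$, $\omega=\varepsilon/(6r^*)$ gives $R[\widehat\mu_\omega,\mu;\Theta]\le Cr^*$.*

Suppose, for example, that $p\le n^{1-c}$, and let $\omega$ be a small multiple of $(\log n)^{3/4}(p+\log n)^{-1/4}$. By (3) and (4), the risk vanishes as soon as $\varepsilon p^{1/4}=o(\log^{3/4}n)$. The contamination rate need not tend to zero.

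*Proof.* We first bound the variance of $\psi_\omega$, uniformly over all shifts. For an entire function $F$ of exponential type, write $F^\flat(x)=\mathbb EF(x+i\xi)$, and let $\zeta=(\xi+i\xi')/\sqrt2$. For every $u\in\mathbb R^p$,
$$\mathbb EF^\flat(u+\xi)=F(u),\qquad \mathbb E|F^\flat(u+\xi)|^2=\mathbb E|F(u+\zeta)|^2.\tag{5}$$
This is the isometry of Bargmann (1961). It holds because $\flat$ commutes with translations and maps monomials to Hermite polynomials, and the monomials in $\zeta$ and the Hermite polynomials in $\xi$ are orthogonal systems with the same norms.

Let $J(z)=|\mathrm{Im}\sqrt{z^\top z}|$, so that $J(z)^2=\frac12(|z^\top z|-\mathrm{Re}\,z^\top z)$. We have $|\sin v|\le(1\wedge|v|)e^{|\mathrm{Im}\,v|}$ and $\|z\|^2\le|z^\top z|+2\|\mathrm{Im}\,z\|^2$. Hence
$$\|\Psi_\omega(z)\|^2\le\big(1+2\omega^2\|\mathrm{Im}\,z\|^2\big)e^{2\omega J(z)}.\tag{6}$$
By rotation invariance, we may take $u$ along the first axis. The map $v\mapsto|v|-\mathrm{Re}\,v$ is subadditive, so
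$$J(u+\zeta)^2\le(\mathrm{Im}\,\zeta_1)^2+\Big|\sum_{j\ge2}\zeta_j^2\Big|\le|\zeta_1^2|+\Big|\sum_{j\ge2}\zeta_j^2\Big|.$$
The right-hand side does not involve $u$.

Choose a finite set $U$ of unit complex numbers such that $|v|\le(1+\eta)\max_{\beta\in U}\mathrm{Re}(\beta v)$ for all $v\in\mathbb C$. Then $J^2/(1+\eta)$ is bounded by the maximum of $|U|^2$ variables, each distributed as $Z=(\|\xi\|^2-\|\xi'\|^2)/2$. We have $\mathbb Ee^{\tau Z}=(1-\tau^2)^{-p/2}$ and $2\omega J\le(1+\eta)\omega^2/\tau+\tau J^2/(1+\eta)$. It follows that, for every $\omega>0$,
$$\mathbb Ee^{2\omega J(u+\zeta)}\le|U|^2e^{(1+\eta)\Lambda_p(\omega)}.$$
Apply Hölder's inequality to (6) and to its square, and use $\Lambda_p(s\omega)\le s^2\Lambda_p(\omega)$. Since $\eta$ is arbitrary, we obtain
$$\mathbb E\|\psi_\omega(u+\xi)\|^2\le C(1+p\omega^2)e^{(1+\eta/2)\Lambda_p(\omega)},\qquad \mathbb E\|\Psi_\omega(u+\zeta)\|^4\le C(1+p\omega^2)^2e^{16\Lambda_p(\omega)}.\tag{7}$$
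The second bound will be used in Section 4.

Next we record the sizes of the tuning parameters. We have $\varepsilon\le\alpha\le2\pi\varepsilon$ and $\Delta\le\alpha\wedge(1-2\varepsilon)$. The ratio $\Delta/\alpha$ is positive and continuous in $\varepsilon\in(0,\varepsilon_*]$, and tends to $\eta/(1+\eta)$ at zero. Therefore
$$\Delta\ge c\alpha,\qquad 1/2\le\kappa\le1-c,\qquad\bar\varepsilon\le1/2-c,\qquad\bar r\le C\varepsilon\sqrt p .$$
If $T\ge1$, then $r_0\le2\bar r$. This gives $\omega_t^{-2}\le Cp$ for all $t$, and $T\le C\log(3p)\log(3+\omega)$.

Consider the coordinatewise median $m$ of $k$ observations whose outlier fraction is at most $\bar\varepsilon$. If a coordinate of $m-\mu$ exceeds $\Phi^{-1}(1/2+\bar\varepsilon)+s$, then so do at least $k(1/2-\bar\varepsilon)$ noise variables. This has probability at most $e^{-cks^2}$, by Hoeffding's inequality for bounded $s$ and by a union bound over subsets for large $s$. Summing over coordinates gives $\mathbb E(\|m-\mu\|-\bar r/2)_+^2\le Cp/k$, whence
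$$\mathbb E\big[\|m-\mu\|^2\,\mathbb 1(\|m-\mu\|>\bar r)\big]\le Cp/k.\tag{8}$$
This proves (4) when $T=0$. When $N=0$, the squared risk is at most $Cp\le CTp/n$, which also suffices.

We now analyze one step. Let $f_t$ be the outlier fraction in $B_t$. Let $Z_t$ be the deviation of $N^{-1}\sum_{B_t}\psi_{\omega_t}(Y_i-m_t)$ from its conditional mean given the partition and $m_t$. Suppose that
$$x:=\omega_t\|m_t-\mu\|\le\alpha,\qquad f_t\le\bar\varepsilon,\qquad\|Z_t\|\le\Delta/4.$$
Each inlier contributes a mean of length $\sin x$ directed towards $\mu$, and each outlier contributes a mean of length at most one. The projection is onto a ball containing $\mu$. Therefore
$$\omega_t\|m_{t+1}-\mu\|\le x-(1-f_t)\sin x+f_t+\frac\Delta4\le\alpha-(1-\bar\varepsilon)\sin\alpha+\bar\varepsilon+\frac\Delta4\le\alpha-\frac\Delta2,$$
that is, $\|m_{t+1}-\mu\|\le r_{t+1}$. Let $A_t$ be the event that $\|m_t-\mu\|\le r_t$ but $\|m_{t+1}-\mu\|>r_{t+1}$. Chebyshev's inequality for $f_t$ and $Z_t$, together with (7), yields
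$$r_t^2\,\mathbb P(A_t)\le\frac{Cr_t^2}{N\Delta^2}(1+p\omega_t^2)e^{(1+\eta/2)\Lambda_p(\omega)}\le\frac{Cp}N\,e^{(1+\eta/2)\Lambda_p(\omega)}.$$
Likewise, Chebyshev's inequality for $f_T$ and (8) give $\bar r^2\,\mathbb P(\|m_0-\mu\|>r_0)\le Cp/N$.

If $\|\widehat\mu_{\rm Med}-\mu\|>\bar r$, the final error is at most $2\|\widehat\mu_{\rm Med}-\mu\|$, and (8) applies. Otherwise the error is at most $2\bar r\wedge\|m_T-\mu\|$. It can then exceed $r_T=\alpha/\omega$ only if $\|m_0-\mu\|>r_0$ or some $A_t$ occurs. On $A_t$, the projections ensure that $\|m_T-\mu\|\le r_t+\sum_{s\ge t}r_s\le Cr_t$. The left-hand side of (4) is thus at most
$$CT^2\,\frac pn\,e^{(1+\eta/2)\Lambda_p(\omega)}.$$
Since $\log^2(3+\omega)\le Ce^{\eta\Lambda_p(\omega)/2}$, this proves (4).

Finally, for $\omega=\varepsilon/(6r^*)$, inequality (3) gives $\Lambda_p(\omega)\le L/4$. As $p/n=\varepsilon^2\sqrt p\,e^{-L}$, the right-hand side of (4) is at most $C\varepsilon^2\sqrt p\,e^{-L/10}\le C(r^*)^2$. □

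## 3 Arbitrary Thresholding Rules

Suppose that the pilot $m$ is known only to lie within distance $r$ of $\mu$. After a translation $m=0$, and the accuracy guaranteed by the update (2) is
$$\mathcal A_\psi(r)=\sup_{\|\mu\|\le r,\ \Theta}R\Big[\frac1n\sum_{i=1}^n\psi(Y_i),\mu;\Theta\Big].$$
Here $\psi:\mathbb R^p\to\mathbb R^p$ is any measurable function, and it may depend on $n,p,\varepsilon,r$. This covers hard, soft and coordinatewise thresholding. Keeping the pilot, that is, taking $\psi=0$, gives $\mathcal A_\psi(r)=r$.

We need two classical identities. For bounded $w$, let
$$g_d(s)=\mathbb Ew(\chi^2_d(s))=e^{-s/2}\sum_{j\ge0}\frac{(s/2)^j}{j!}\,\mathbb Ew(\chi_{d+2j}^2),$$
where $s$ is the noncentrality. For $X\sim\mathcal N(u,I_d)$, differentiating $\mathbb E[w(\|\xi\|^2)e^{u^\top\xi}]=e^{\|u\|^2/2}g_d(\|u\|^2)$ gives
$$\mathbb E[w(\|X\|^2)X]=g_{d+2}(\|u\|^2)\,u,\qquad \mathbb E[w(\|X\|^2)XX^\top]=g_{d+2}(\|u\|^2)\,I_d+g_{d+4}(\|u\|^2)\,uu^\top.\tag{9}$$
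By truncation, each identity extends to any $w\ge0$ for which its left-hand side is integrable.

**Theorem 2.** *Let $\varepsilon n$ be an integer and $L\ge1$. For every $\psi$ and every $r>0$,*
$$\mathcal A_\psi(r)\ge(1-e^{-L/2})\,\big(r\wedge r^*/22\big).$$
*If $\psi(x)=w(\|x\|^2)x$ with $w\ge0$, then also $\mathcal A_\psi(r)\ge r\wedge(\varepsilon/\sqrt e)$.*

When $p\asymp n$, the floor $r^*$ diverges as soon as $\varepsilon p^{1/4}\to\infty$. No other rule therefore improves the exponent $1/4$ in the condition of Minasyan (2022). For fixed $\varepsilon$ and $p=O(n)$, the floor vanishes if and only if $p=o(\log^3n)$, and a radial rule must then use negative weights to reach it. These statements concern the worst position of the pilot. They do not restrict procedures that use further information about it.

*Proof.* Write $\mathcal A=\mathcal A_\psi(r)$. We may assume $\mathcal A<r$. Then $\psi(u+\xi)$ is square integrable for every $u$, and the case $\mu=0$, $\Theta=0$ shows that
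$$\sigma^2:=\mathbb E\|\psi(\xi)\|^2\le nr^2.$$
Let $v,v'$ be independent and uniform on the unit sphere, and consider the odd function $h(t)=\mathbb E[v^\top\psi(tv+\xi)]$. Place the inlier means at $rv$ and the outlier means at $tv$. Projecting the bias on $v$ and averaging over $v$, we get
$$(1-\varepsilon)h(r)+\varepsilon h(t)\ge r-\mathcal A\qquad\text{for all }t\in\mathbb R.$$
Hence $\Gamma=\sup|h|$ is finite, and
$$r-\mathcal A\le|h(r)|-\varepsilon\Gamma.\tag{10}$$

Expanding $e^{tv^\top\xi-t^2/2}$ in Hermite polynomials gives $h(t)=\sum_kh_kt^{2k+1}$, with $h_k=\mathbb E[v^\top\psi(\xi)H_{2k+1}(v^\top\xi)]/(2k+1)!$. By the Cauchy–Schwarz inequality in $\xi$, for $k\geq1$,
$$h_k^2\le\frac{\sigma^2\,\mathbb E(v^\top v')^{2k+2}}{(2k+1)!}=\frac{\sigma^2}{p\,2^kk!\prod_{j=1}^k(p+2j)}\le\frac{\sigma^2}{p}\Big(\frac4{k(p+k)}\Big)^k.$$
The last step uses $p+2j\ge j(p+k)/k$ and $k!\ge(k/e)^k$.

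Set
$$K=\lceil4L\rceil,\qquad\rho=\tfrac12\big(K(p+K)\big)^{1/4},\qquad\gamma=2^{1-K}\sigma/\sqrt p .$$
On $[-\rho,\rho]$, the polynomial $P(t)=\sum_{k<K}h_kt^{2k+1}$ satisfies $|h(t)-P(t)|\le\gamma|t|$, so $|P|\le\Gamma+\gamma\rho$ there. Bernstein's inequality for polynomials gives $|P'(t)|\le2K(\Gamma+\gamma\rho)/\sqrt{\rho^2-t^2}$. Integrating from zero, we obtain
$$|h(r)|\le\frac{\pi Kr}{\rho}\,\Gamma+5K\gamma r\qquad(r\le\rho).$$
If $r\le\varepsilon\rho/(\pi K)$, the first term is at most $\varepsilon\Gamma$, and (10) yields
$$1-\frac{\mathcal A}r\le5K\gamma\le\frac{10}{\pi}\,2^{-K}\rho\,\varepsilon\sqrt{n/p}\le2\sqrt K\,2^{-K}e^{L/2}\le e^{-L/2}.$$
Here we used $p+K\le2pK$, and $2\sqrt K2^{-K}\le e^{-K/4}$ for $K\ge4$. Since $L\le K\le5L$, we have $\varepsilon\rho/(\pi K)\ge r^*/22$. As $\mathcal A_\psi$ is nondecreasing, the first claim follows.

For $w\ge0$, identity (9) gives $h(t)=t\,g_{p+2}(t^2)$, and $e^{s/2}g_{p+2}(s)$ is nondecreasing. For $r\le\varepsilon/\sqrt e$ we thus have $0\le h(r)\le r\sqrt e\,h(1)\le\varepsilon\Gamma$, and (10) gives $\mathcal A\ge r$. □

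## 4 Minimax Excess Risk

For $p=o(\log n)$, Theorem 1 allows $\omega$ to be nearly $\sqrt{\log n}$. We show that the resulting risk is optimal among all estimators, and that it remains attainable in much higher dimension.

It is not automatic that the constant is free of the dimension. Combining optimal univariate estimates by Jung's theorem loses a factor of up to $\sqrt2$; see Gupta et al. (2024) for this issue in another model. The radial weight avoids the loss because $\Psi_\omega$ is bounded in Euclidean norm.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. If $p_n=o(n/\log^2n)$, then*
$$\lim_{n\to\infty}\sqrt{\log n}\ \mathcal E(n,p_n,\varepsilon)=\arcsin\frac{\varepsilon}{1-\varepsilon}.$$
*If $p_n\log^2n/n\to\infty$ and $p_n=o(n)$, the limit is infinite.*

Like that of Kotekal and Gao (2025), our lower bound matches characteristic functions on an interval. The exact constant comes from a classical interpolation formula for functions of exponential type (Boas, 1954, Chapter 11), derived below. The upper bound borrows from Diakonikolas et al. (2025) the idea of reducing the dimension with reweighted second moments. Their reduction stops at a dimension of order $\log n$, and the sine weight takes us below that order.

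*Proof.* Write $\ell=\log n$.

*Lower bound.* Fix $\varepsilon'\in(0,\varepsilon)$ and $\eta>0$. Put
$$a=a_{\varepsilon'},\qquad\omega^2=(1+\eta)\ell,\qquad b=a/\omega,\qquad t_k=(k+\tfrac12)\pi/\omega.$$
Let $S$ equal $\sin(bu)$ on $[-\omega,\omega]$, and extend it by $S(u+2\omega)=-S(u)$. This function is $b$-Lipschitz, and its Fourier series is
$$2iS(u)=\sum_{k\in\mathbb Z}(-1)^kc_ke^{it_ku},\qquad c_k=\frac{2a\cos a}{(k+\frac12)^2\pi^2-a^2}>0.$$
Evaluation at $u=0$ and $u=\omega$ shows that the even and the odd coefficients each sum to $\sin a=\varepsilon'/(1-\varepsilon')$. Therefore
$$F_+=(1-\varepsilon')\Big(\delta_b+\sum_{k\text{ odd}}c_k\delta_{t_k}\Big),\qquad F_-=(1-\varepsilon')\Big(\delta_{-b}+\sum_{k\text{ even}}c_k\delta_{t_k}\Big)$$
are probability measures. Their characteristic functions differ by $2i(1-\varepsilon')(\sin bu-S(u))$. This difference vanishes on $[-\omega,\omega]$, is bounded by $4$, and is $4b$-Lipschitz.

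Let $f_\pm$ be the density of $F_\pm*\mathcal N(0,1)$. For $\omega\ge\pi$, every $x$ is within distance one of some $t_k$ with $k$ even, so $f_-(x)\ge c\,\omega^{-2}(1+x^2)^{-1}$. By Plancherel's identity,
$$\int\frac{(f_+-f_-)^2}{f_-}\le C\omega^2\int(1+x^2)(f_+-f_-)^2\,dx\le C\omega^2\int_{|u|>\omega}(1+u^2)e^{-u^2}du=o(1/n).$$

Take $\mu=\pm be_1$ and $\mu+\theta_i=U_ie_1$, with $U_i$ independent of law $F_\pm$. With probability tending to one, there are at most $\varepsilon n$ outliers. Condition both priors on this event. The two laws of the data are still at total variation distance $o(1)$. Since $\|y-be_1\|^2+\|y+be_1\|^2\ge2b^2$ for every $y$, every estimator has worst-case squared risk at least $(1-o(1))b^2$. Now use $p/n=o(1/\ell)$, and let $\varepsilon'\uparrow\varepsilon$ and $\eta\downarrow0$.

*A matrix inequality.* Let the matrix $M$ and the vector $b$ be deterministic, with $M\succeq bb^\top/5$. Let $W$ be a random symmetric matrix. Assume that, for some integer $q\geq1$ and some $\delta>0$,
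$$\operatorname{tr}M\le q\delta,\qquad\mathbb E\|W\|_F^2\le q\delta^2,\qquad\mathbb E\|Wx\|^2\le\delta\,x^\top(M+\delta I)x\quad\text{for all }x.\tag{11}$$
Let $P$ project onto the $2q$ eigenvectors of $M+W$ with the largest absolute eigenvalues. We claim that
$$\mathbb E\|(I-P)b\|^2\le80\,\delta.\tag{12}$$
Indeed, let $x=(M+\delta I)^{-1}b$. Then $x^\top(M+\delta I)x=b^\top x\le(5x^\top Mx)^{1/2}$, so $x^\top(M+\delta I)x\le5$ and $\|x\|^2\le5/\delta$. Weyl's inequality for singular values gives $\|(I-P)(M+W)\|_{\rm op}\le\delta+\|W\|_F/\sqrt q$. Since $b=(M+W)x-Wx+\delta x$,
$$\|(I-P)b\|\le\big(2\delta+\|W\|_F/\sqrt q\big)\|x\|+\|Wx\|.$$
The right-hand side has $\mathbb L_2$ norm at most $4\sqrt{5\delta}$, which proves (12).

*The reduction scheme.* Fix $\varepsilon'\in(\varepsilon,1/2)$. We construct subspaces $\mathbb R^p=V_1\supset V_2\supset\cdots$ in $O(\ell)$ rounds. Round $t$ uses four fresh random batches of size $N_t=\lfloor n/(16t^2)\rfloor$. A further batch of size $\lfloor n/2\rfloor$ is reserved for the end. By Hoeffding's inequality, all batches have outlier fraction at most $\varepsilon'$, except with probability $C\ell e^{-cn/\ell^2}$. For now, condition on such a partition.

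In round $t$, we condition on the earlier rounds and project the fresh data on $V_t$. They follow model (1) in dimension $d=\dim V_t$, with mean $\mu_t$, the projection of $\mu$.

The first three batches give independent copies of the estimator of Theorem 1, with contamination rate $\varepsilon'$, $\eta=1$ and a frequency $\omega'$ specified below. Let $m$ be an endpoint of the closest pair among them, and put $b=\mu_t-m$. Then $\|b\|$ is at most three times the middle one of the three errors. Let $r=\pi/\omega'$, and let $\sigma^2$ denote the right-hand side of (4) for these batches. Each error exceeds $r$ with probability at most $\sigma^2/r^2$. By independence,
$$\mathbb E\big[\|b\|^2\,\mathbb 1(\|b\|>3r)\big]\le C\sigma^4/r^2.\tag{13}$$

The fourth batch gives a symmetric matrix $M+W=N_t^{-1}\sum_i\phi(Y_i-m)$, where $M$ is its conditional mean given $m$. We take $V_{t+1}$ to be the range of $P$. On the orthogonal complement of $V_{t+1}$ in $V_t$, we estimate $\mu$ by the projection of $m$. The error of the round is thus $\|(I-P)b\|$. It remains to choose $\omega'$, $\phi$ and $q$, and to check (11) when $\|b\|\le3r$.

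*Rounds with $d>\ell^{5/2}$.* Here hard thresholding suffices. Take $\omega'=d^{-1/4}$ and $q=\lfloor d/4\rfloor$. By (3), the bound in (13) is at most $Cd^{3/2}\ell^4/N_t^2\le n^{-1/2+o(1)}$. Let
$$\lambda^2=d+C_1\sqrt d,\qquad w(s)=\mathbb 1(s\le\lambda^2),\qquad\widetilde w(s)=\mathbb Ew(s+\chi_2^2),$$
$$\phi(x)=w(\|x\|^2)\,xx^\top-\widetilde w(\|x\|^2)\,I_d .$$
By (9), $\mathbb E\phi(u+\xi)=g(\|u\|^2)uu^\top$, where $g(s)=\mathbb P(\chi^2_{d+4}(s)\le\lambda^2)$. The variable $\chi^2_{d+4}(s)$ has mean $d+4+s$ and variance $2d+8+4s$. For a large universal $C_1$, Chebyshev's inequality gives $g(s)\ge1/2$ for $s\le9\pi^2\sqrt d$, and $sg(s)\le C\sqrt d$ for all $s$. Consequently, $M\succeq bb^\top/4$ and $\operatorname{tr}M\le C\sqrt d$.

Furthermore, $\|\phi\|_F\le Cd$, and (9) gives
$$\mathbb E\|\phi(u+\xi)x\|^2\le2\lambda^2\big(\|x\|^2+g(\|u\|^2)(u^\top x)^2\big)+2\|x\|^2.$$
Therefore
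$$\mathbb E\|W\|_F^2\le\frac{Cd^2}{N_t},\qquad\mathbb E\|Wx\|^2\le\frac{Cd}{N_t}\big(\|x\|^2+x^\top Mx\big).$$
The dimension is at least halved in each round, so $d/N_t\le Ct^22^{-t}p/n\le1$ for large $n$. Thus (11) holds with $\delta=C(d^{-1/2}+\sqrt{d/N_t})$. By (12) and (13), the expected squared errors of all these rounds sum to at most
$$C\ell^{-5/4}+C\sqrt{p/n}+n^{-1/2+o(1)}=o(1/\ell).$$

*The last round.* Now $d\le\ell^{5/2}$. Put $q=\lceil\ell^{9/10}\rceil$, and skip this round if $d\le2q$. Otherwise take
$$\omega=\ell^{1/10},\qquad\omega'=6\omega,\qquad\phi=\omega^{-2}(\Psi_\omega\Psi_\omega^\top)^\flat.$$
By (3), $\Lambda_d(\omega')=o(\ell)$, so the bound in (13) is $n^{-2+o(1)}$. By (5), $M$ is an average of matrices $\omega^{-2}\Psi_\omega(u)\Psi_\omega(u)^\top$ with $u$ real, whence $\operatorname{tr}M\le\omega^{-2}$. At least half of these matrices have $u=b$, and $\omega\|b\|\le\pi/2$. Therefore $M\succeq(2/\pi^2)bb^\top\succeq bb^\top/5$.

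By (5) and (7), $\mathbb E\|W\|_F^2\le n^{-1+o(1)}$. Thus (11) holds with $\delta=1/(q\omega^2)\le\ell^{-11/10}$, and this round also contributes $o(1/\ell)$.

*Conclusion of the upper bound.* The remaining subspace has dimension $o(\ell)$. On it, apply Theorem 1 to the reserved batch, with rate $\varepsilon'$, any $\eta\in(0,1]$ and $\omega^2=\ell/(1+2\eta)$. By (3), the right-hand side of (4) is at most a negative power of $n$. The errors of the different stages are orthogonal, so the combined estimator has squared risk at most
$$\frac{(1+\eta)^2(1+2\eta)\,a_{\varepsilon'}^2+o(1)}{\ell}.$$
To remove the conditioning on the partition, project this estimator onto the ball with centre $\widehat\mu_{\rm Med}$ and radius $\bar r$. By (8), the squared risk increases by at most $Cp/n+Cp\,\ell e^{-cn/\ell^2}=o(1/\ell)$. Letting $\varepsilon'\downarrow\varepsilon$ and $\eta\downarrow0$ proves the first claim.

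*Larger dimensions.* We use the obstruction responsible for the rate $(p/n)^{1/4}$ in Gaussian mixtures (Wu and Zhou, 2021). Let $v$ range over a $1/2$-separated set of at least $e^{cp}$ unit vectors. Let $U_i$ be independent centered Bernoulli variables with parameter $\varepsilon/2$. For $s\le1$, put $\mu=-\varepsilon sv/2$ and $\mu+\theta_i=sU_iv$.

The $\chi^2$ divergence of one observation from $\mathcal N(0,I_p)$ is $\mathbb Ee^{s^2U_1U_2}-1\le s^4$. Take $s^4=c'p/n$ with $c'$ small. By Fano's inequality, every estimator errs by at least $\varepsilon s/8$ with average probability at least $1/2$. The number of outliers exceeds $\varepsilon n$ with probability $o(1)$. Hence
$$\mathcal E(n,p,\varepsilon)\ge c\,\varepsilon(p/n)^{1/4}-\sqrt{p/n},$$
which proves the second claim. □
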